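\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\RE}{\mathrm{RE}}
\DeclareMathOperator{\tp}{top}

\title{Sharp Worst-Case Error Rates for the Extreme Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Extreme Lasso of Chang, Wang and Allen combines the loss $|t|^\gamma$ with an $\ell_1$ penalty. Their error bound treats $\gamma$ as fixed, takes the errors to be sub-Gaussian, and assumes restricted strong convexity of the random loss. We determine the order of the worst-case $\ell_2$ error over designs that have independent rows, bounded or sub-Gaussian entries, and a restricted eigenvalue bounded below. Let $\gamma\ge3$ and $k=s\log(ep/s)$, and let $p/s$ and $n/k$ exceed a universal constant. For symmetric errors that satisfy explicit regularity conditions, the squared error at the best tuning is of order $k/n$ times the classical sandwich variance, with the score clipped at an explicit level. The estimator itself does no clipping. The constants do not depend on $\gamma$, and the lower bound holds with constant probability for all tuning parameters at once. For fixed $\gamma$ and a fixed symmetric law with $\gamma-2$ moments, the rate $\sqrt{k/n}$ is attained exactly when the law has $2\gamma-2$ moments. We also obtain the rate for symmetric polynomial tails of every index above $\gamma$, and for Gaussian errors uniformly over $\gamma\le\vartheta_0\log(n/k)$ for any $\vartheta_0<2$.
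\end{abstract}

\noindent\textbf{MSC:} Primary 62J05, 62J07.\\
\textbf{Keywords:} sparse regression, power loss, extreme values, restricted eigenvalue, heavy tails.

\section{Introduction}

A loss that grows faster than the square makes a regression fit attend mostly to its largest residuals. This is useful when rare large responses, such as neuronal spikes or pollution peaks, are the object of study. For such data, Chang, Wang and Allen \cite{CWA} introduced the Extreme Lasso, which minimizes the sum of $\gamma$th powers of the residuals plus an $\ell_1$ penalty. Their main result \cite[Theorem 3.1]{CWA} concerns $n$ observations, an $s$-sparse vector $\beta^*\in\R^p$, a fixed even $\gamma$, a bounded design and sub-Gaussian errors. It assumes restricted strong convexity (RSC) with curvature $\kappa_{\mathcal L}$. It then combines \cite{NRWY} and \cite{KC} to bound the $\ell_2$ error, with probability $1-3/(np)$, by a multiple of
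\begin{equation}\label{old}
\frac{\sqrt s}{\kappa_{\mathcal L}}\left\{\sqrt{\frac{\E|\epsilon|^{2\gamma-2}\log(np)}{n}}+C_\gamma\frac{\{\log(2n)\log(np)\}^{(\gamma-1)/2}}{n}\right\}.
\end{equation}
The RSC hypothesis is not verified there. It is a condition on a random function, built from a loss whose second derivative vanishes at zero. The result also leaves open whether \eqref{old} is sharp, and what happens for heavier tails or growing $\gamma$.

Several other analyses of power losses are available. Without a penalty and with $n\gtrsim p$, El Hanchi and Erdogdu \cite{EE} recover the classical asymptotic risk up to a factor depending on $\gamma$, provided the score has finite variance. Van de Geer, Sardy and van Cutsem \cite{GSC} treat a scale-free $\ell_1$-penalized estimator on bounded fixed designs. They allow a fixed Subbotin loss, and require a square-integrable score and $s\ll\sqrt{n/\log p}$. The compressed sensing bounds of \cite{JHF,DLR} scale with $n^{-1/\gamma}\|\epsilon\|_\gamma$, which does not vanish for fixed $\gamma$. The papers \cite{KXZ,CS} choose the power from the data to exploit light tails in low dimension, and \cite{YN} studies $\gamma=\infty$ under uniform errors. To our knowledge, no matching upper and lower bounds were known for the Extreme Lasso when $\gamma$ grows or the score has infinite variance.

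This paper gives such bounds. Put $k=s\log(ep/s)$. We consider designs with independent rows and bounded or sub-Gaussian entries that satisfy a restricted eigenvalue condition, and we do not assume RSC. Suppose that $p/s$ and $n/k$ are large and that the errors are symmetric and regular in the sense of Definition~\ref{def:reg}. Then the worst-case squared error at the best tuning has order
\begin{equation}\label{new}
\frac kn\cdot\frac{\E(|\epsilon|\wedge\tau_*)^{2\gamma-2}}{\{(\gamma-1)\E|\epsilon|^{\gamma-2}\}^2},
\qquad
\tau_*=\min\Big\{\Big(\frac nk\,\E|\epsilon|^{\gamma-2}\Big)^{1/(\gamma-2)},\,M\Big\},
\end{equation}
where $M$ is the upper $1/n$ quantile of $|\epsilon|$. The constants are free of $\gamma$. For a fixed power and sub-Gaussian errors with centered score, our upper bound removes the second term of \eqref{old} and, at a fixed confidence level, replaces $\log(np)$ by $\log(ep/s)$. For polynomial tails, and for Gaussian errors with $\gamma$ of order $\log(n/k)$, clipping can change the rate by a power of $n/k$. In both cases there are regimes where the estimator converges although the bound based on the unclipped gradient diverges.

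Our arguments use several known ideas. Localization by convexity together with contraction follows van de Geer \cite{vdG}. The cone and the order statistic argument that produce $\log(ep/s)$ come from Bellec, Lecu\'e and Tsybakov \cite{BLT}. Clipping a score at a level that grows with $n/k$ is familiar from adaptive Huber regression \cite{SZF}, although here it occurs only in the proof. For the squared loss, lower bounds valid for all tuning parameters appear in \cite{ZWJ,Bel}, and we borrow from \cite{Bel} the opposition between bias at large penalties and noise at small ones. Our test point is suggested by the proximal description of residuals in \cite{EK}. The transition points that we find for Gaussian errors are, with $n/k$ in place of the dimension, those found by Lytova and Tikhomirov \cite{LyT} for the variance of the $\ell_\gamma$ norm of a Gaussian vector.

Section 2 sets out the model and the design conditions. Section 3 states the upper bound, the lower bound and their consequences, and Section 4 discusses their limits. All proofs are in the Appendix.

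\section{Regression with a Power Loss}

We observe
\[
y_i=\bx_i^T\beta^*+\epsilon_i,\qquad i=1,\dots,n,
\]
where the $\epsilon_i$ are independent copies of $\epsilon$ and $\|\beta^*\|_0\le s$ for some $1\le s\le p$. The matrix with rows $\bx_i^T$ is $\X$. Throughout, $\gamma\ge3$ is a real number and
\[
\rho(t)=|t|^\gamma/\gamma,\qquad \psi=\rho',\qquad \psi'(t)=(\gamma-1)|t|^{\gamma-2}.
\]
We write
\[
k=s\log(ep/s),\qquad N=n/k,\qquad L_\delta=\log\{ep/(s\delta)\}.
\]
Unless a dependence is stated, $c$ and $C$ are positive universal constants that may change from line to line.

\subsection{The Sparse Estimator and the Design}

For $\lambda>0$, the Extreme Lasso $\hat\beta_\lambda$ is a minimizer of
\[
\mathcal L(\beta)+\lambda\|\beta\|_1,\qquad \mathcal L(\beta)=\frac1n\sum_{i=1}^n\rho(y_i-\bx_i^T\beta).
\]
This is the estimator of \cite{CWA} after rescaling $\lambda$. All statements below apply to every minimizer.

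\begin{definition}[\textbf{Admissible Design}]
The design is admissible if its rows are independent of each other and of the errors, and $\E\cosh(tx_{ij})\le e^{t^2}$ for all $i,j$ and $t\in\R$.
\end{definition}

Every fixed design with $|x_{ij}|\le1$ is admissible. Centered Gaussian entries of variance at most $2$ are also allowed, with any dependence within a row.

\begin{definition}[\textbf{Restricted Eigenvalue}]
For $\kappa\in(0,1]$, the matrix $\X$ satisfies $\RE(\kappa)$ if $\|\X h\|_2\ge\kappa\sqrt n\|h\|_2$ whenever $\|h\|_1\le4\sqrt s\|h\|_2$.
\end{definition}

This is the strong restricted eigenvalue condition of \cite{BLT}. Its cone contains the support-dependent cone of \cite{NRWY}. On a given cone, a condition of this kind is necessary for RSC. Indeed, suppose that for a fixed design RSC holds with curvature $\kappa_{\mathcal L}$ with probability at least $1/2$. Passing to the Hessian and taking expectations gives $\E\psi'(\epsilon)\|\X h\|_2^2/n\ge\kappa_{\mathcal L}\|h\|_2^2$ on the cone.

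We measure the estimation and prediction errors together by the norm
\[
\mathcal N(h)=\max\Big\{\|h\|_2,\ \frac{\|h\|_1}{4\sqrt s},\ \frac{\|\X h\|_2}{\kappa\sqrt n}\Big\}.
\]

\section{Theoretical Results}

We begin with an upper bound in which the clipping level is free. We then give a lower bound and show that the two meet at the level $\tau_*$. The last part evaluates the rate for three families of errors.

\subsection{Consistency without Restricted Strong Convexity}

The argument behind \eqref{old} takes $\lambda\ge2\|\nabla\mathcal L(\beta^*)\|_\infty$, so the largest errors determine the penalty. We expand the loss around a clipped error instead. Fix $0<b\le\tau\le\infty$ with $b$ finite. Let $\bar\epsilon$ be the projection of $\epsilon$ onto $[-\tau,\tau]$, and put
\begin{gather*}
w(\epsilon)=\psi'(|\epsilon|\wedge b),\qquad
\Gamma(\epsilon)=|\psi(\bar\epsilon)|+9b\,w(\epsilon),\qquad
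B(\epsilon)=\rho(\epsilon)-\rho(\bar\epsilon)-\psi(\bar\epsilon)(\epsilon-\bar\epsilon),\\
f(\epsilon,t)=-\psi(\bar\epsilon)t+\tfrac14w(\epsilon)\,\ind\{\epsilon t<0\}\min\{t^2,(18b)^2\}.
\end{gather*}
The function $f(\epsilon,\cdot)$ vanishes at zero and is $\Gamma(\epsilon)$-Lipschitz. The term $B$ is the cost of clipping, and $0\le B(\epsilon)\le\rho(\epsilon)\ind\{|\epsilon|>\tau\}$.

\begin{lemma}[\textbf{Clipped Minorant of the Loss}]\label{lem:min}
For all real $\epsilon$ and $t$,
\[
\rho(\epsilon-t)-\rho(\epsilon)\ge f(\epsilon,t)+\tfrac1{16}\psi'(b)\,t^2\,\ind\{|t|>18b\}-\tfrac32B(\epsilon).
\]
\end{lemma}

The middle term does not involve the error. The score and all of the random curvature are contained in the Lipschitz function $f$, so one concentration bound controls both.

\begin{lemma}[\textbf{Concentration Bound for the Minorant}]\label{lem:conc}
Let the design be admissible, let $\E\Gamma(\epsilon)^2\le V$ with $0<V<\infty$, and put $\pi_V=\PP\{n^{-1}\sum_i\Gamma(\epsilon_i)^2>V\}$. For each $R>0$ and $\delta\in(0,1)$, with probability at least $1-\delta-4\pi_V$,
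\[
\sup_{\mathcal N(h)\le R}\Big|\frac1n\sum_{i=1}^n\big\{f(\epsilon_i,\bx_i^Th)-\E[f(\epsilon_i,\bx_i^Th)\mid\X]\big\}\Big|\le160R\sqrt{\frac{VsL_\delta}n}.
\]
\end{lemma}

\begin{theorem}[\textbf{Consistency for General Errors}]\label{thm:up}
In the setting of Lemma~\ref{lem:conc}, suppose that $\E\psi(\bar\epsilon)=0$ and
\[
a_b:=\min\big\{\E[w(\epsilon)\ind\{\epsilon>0\}],\ \E[w(\epsilon)\ind\{\epsilon<0\}]\big\}>0.
\]
Let $\bar B\ge0$ and $\pi_B=\PP\{n^{-1}\sum_iB(\epsilon_i)>\bar B\}$, and fix $\lambda\ge160\sqrt{VL_\delta/n}$. Outside an event of probability at most $\delta+4\pi_V+\pi_B$, the condition $\RE(\kappa)$ implies
\[
\mathcal N(\hat\beta_\lambda-\beta^*)\le R:=\frac{64\lambda\sqrt s}{a_b\kappa^2}+\frac{2\bar B}{\lambda\sqrt s}.
\]
\end{theorem}

The centering condition holds for every $\tau$ when the errors are symmetric. For $\tau=\infty$ it reads $\E\psi(\epsilon)=0$, which centers the gradient at $\beta^*$. If all nonzero coefficients exceed $2R$ in absolute value, then discarding the coordinates with $|\hat\beta_{\lambda,j}|\le R$ recovers the signs of $\beta^*$, without an irrepresentability condition.

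\subsection{The Exact Rate}

Suppose now that $\epsilon$ is symmetric and $0<\E|\epsilon|^{\gamma-2}<\infty$. Define
\begin{gather*}
\sigma=(\E|\epsilon|^{\gamma-2})^{1/(\gamma-2)},\qquad a=\E\psi'(\epsilon)=(\gamma-1)\sigma^{\gamma-2},\\
\tau_0=\sigma N^{1/(\gamma-2)},\qquad M=\sup\{x\ge0:\PP(|\epsilon|\ge x)\ge1/n\},\qquad \tau_*=\tau_0\wedge M,\\
v=\E(|\epsilon|\wedge\tau_*)^{2\gamma-2},\qquad r=\frac1a\sqrt{\frac{kv}n},\qquad
\sigma_*=\{\E(|\epsilon|\wedge\tau_*)^{\gamma-2}\}^{1/(\gamma-2)}.
\end{gather*}
Thus $r^2$ is the quantity in \eqref{new}. Since $\psi'(\tau_0)=Na$, one residual of size $\tau_0$ carries as much curvature as $n/k$ average residuals. The quantile satisfies $\PP(|\epsilon|>M)\le1/n\le\PP(|\epsilon|\ge M)$.

\begin{theorem}[\textbf{Lower Bound for All Tuning Parameters}]\label{thm:low}
There are universal constants $C_0,c,\kappa_0>0$ with the following property. If $p\ge C_0s$ and $n\ge C_0k$, there is an admissible design, depending only on $(n,p,s)$, such that for every $\gamma\ge3$ and every symmetric law with $0<\sigma<\infty$ and $\tau_*>0$, some $s$-sparse $\beta^*$ satisfies
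\[
\PP\Big\{\RE(\kappa_0)\text{ holds and }\inf_{\lambda>0}\|\hat\beta_\lambda-\beta^*\|_2\ge c\,\bar r\Big\}\ge c,
\qquad \bar r=\min\{r,\sigma_*/\gamma\}.
\]
\end{theorem}

The infimum is inside the probability. The bound therefore covers cross-validation, and even a choice of $\lambda$ that uses $\beta^*$. It matches Theorem~\ref{thm:up} under the following conditions, which we verify for Gaussian errors and polynomial tails below.

\begin{definition}[\textbf{Regular Errors}]\label{def:reg}
Let $A\ge1$. A symmetric law with $0<\sigma<\infty$ and $\tau_*>0$ is $A$-regular at $(\gamma,n,k)$ if:

(i) $\PP(|\epsilon|>x\tau_*)\le Ax^{-(1+1/A)\gamma}\,\PP(|\epsilon|>\tau_*)$ for all $x\ge1$;

(ii) for some $b\in(0,\tau_*]$, $\E\psi'(|\epsilon|\wedge b)\ge a/A$ and $b^2\,\E\psi'(|\epsilon|\wedge b)^2\le Av$;

(iii) $\E|\epsilon|^\gamma\le A\sigma^\gamma$.
\end{definition}

Condition (i) asks that the tail beyond $\tau_*$ decay somewhat faster than $x^{-\gamma}$. Condition (ii) asks that a fixed share of the curvature fluctuate no more than the clipped score. Our main result is the following.

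\begin{theorem}[\textbf{Exact Rate of the Extreme Lasso}]\label{thm:main}
Let $\gamma\ge3$ and let the errors be $A$-regular.

(i) For each $\delta\in(0,1)$ there are $K$ and $K'$, depending only on $A$ and $\delta$, such that for $\lambda=K\sqrt{v\log(ep/s)/n}$, every admissible design and every $s$-sparse $\beta^*$,
\[
\PP\big\{\RE(\kappa)\text{ holds and }\|\hat\beta_\lambda-\beta^*\|_2>K'r/\kappa^2\big\}\le\delta.
\]

(ii) If $p\ge C_0s$ and $n\ge C_0k$, then for some admissible design and some $s$-sparse $\beta^*$,
\[
\PP\Big\{\RE(\kappa_0)\text{ holds and }\inf_{\lambda>0}\|\hat\beta_\lambda-\beta^*\|_2\ge cA^{-3/2}r\Big\}\ge c.
\]
\end{theorem}

\subsection{Rates for Three Error Families}

\subsubsection{Sub-Gaussian and Subbotin Errors}

We first return to a fixed power and a fixed law. The Subbotin density, proportional to $\exp(-|x|^\gamma)$, is symmetric and sub-Gaussian. The next theorem therefore applies to both error models of \cite{CWA}, whenever the score is centered.

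\begin{theorem}[\textbf{Consistency for a Fixed Power}]\label{thm:fixed}
Fix $\gamma\ge3$ and an error law that is not a point mass at zero. The constants here depend only on $\gamma$ and the law.

(i) Suppose $\E|\epsilon|^{2\gamma-2}<\infty$ and $\E\psi(\epsilon)=0$. There are $K,K'$ and $\pi_n\to0$ such that the following holds for $\delta\in(0,1)$, $\lambda=K\sqrt{L_\delta/n}$ and every admissible design. Outside an event of probability at most $\delta+\pi_n$, the condition $\RE(\kappa)$ implies
\[
\|\hat\beta_\lambda-\beta^*\|_2\le\frac{K'}{\kappa^2}\sqrt{\frac{s\log\{ep/(s\delta)\}}n}.
\]
For sub-Gaussian errors, $\pi_n\le C\exp(-cn^{1/(\gamma-1)})$.

(ii) If $\epsilon$ is symmetric, $\sigma<\infty$ and $\E|\epsilon|^{2\gamma-2}=\infty$, then the lower bound of Theorem~\ref{thm:low} satisfies $\bar r/\sqrt{k/n}\to\infty$ as $N\to\infty$.
\end{theorem}

For fixed $\delta$, part (i) gives the minimax rate of sparse regression with Gaussian errors \cite{RWY,BLT}. As an example of the gain, take $\gamma=8$, $s=1$ and $\log p=\sqrt n$. Then \eqref{old} diverges, while part (i) gives the order $n^{-1/4}$. With $\delta=1/(np)$, the failure probability for sub-Gaussian errors is at most $3/(np)$ once $n\ge C\log^{\gamma-1}(np)$. Below that sample size our bound on it may exceed $3/(np)$.

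\subsubsection{Polynomial Tails}

\begin{theorem}[\textbf{Rate for Polynomial Tails}]\label{thm:poly}
Fix $\gamma\ge3$ and a symmetric law with $\PP(|\epsilon|>x)\asymp x^{-\alpha}$ for $x\ge1$, where $\alpha>\gamma$. There are $A$ and $N_0$, depending only on $\gamma$ and the law, such that the errors are $A$-regular whenever $N\ge N_0$. Theorem~\ref{thm:main} then holds with
\[
r^2\asymp\begin{cases}
k/n,&\alpha>2\gamma-2,\\
(k/n)\log(n/k),&\alpha=2\gamma-2,\\
\min\big\{(k/n)^{(\alpha-\gamma)/(\gamma-2)},\ k\,n^{2(\gamma-1)/\alpha-2}\big\},&\gamma<\alpha<2\gamma-2.
\end{cases}
\]
If instead $\gamma-2<\alpha\le\gamma$ and $N_0\le N\le n^{(\gamma-2)/\alpha}$, then $\bar r$ is bounded away from zero.
\end{theorem}

So the tail index $\gamma$ is the threshold for consistency along all sequences with $k=o(n)$. For comparison, consider a design with entries $\pm1$. The largest error alone makes $\sqrt s\|\nabla\mathcal L(\beta^*)\|_\infty$ at least of order $\sqrt s\,n^{(\gamma-1)/\alpha-1}$ with constant probability. For $\gamma=4$, $\alpha=5$, $s=n^{0.9}$ and $p=n^2$, this is $n^{1/20}$, so a bound based on the gradient diverges. The true worst-case rate is $n^{-1/40}(\log n)^{1/4}$.

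\subsubsection{Gaussian Errors with a Growing Power}

\begin{theorem}[\textbf{Rate for Gaussian Errors}]\label{thm:gauss}
Let $\epsilon$ be standard normal and fix $\vartheta_0\in(0,2)$. There are $A$ and $N_0$, depending only on $\vartheta_0$, such that the errors are $A$-regular whenever $N\ge N_0$ and $3\le\gamma\le\vartheta_0\log N$. Hence Theorem~\ref{thm:main} holds uniformly over this range.

If $N\to\infty$, $\gamma/\log N\to\vartheta\in(0,2)$ and $\log N/\log n\to\nu\in[0,1]$, then $r^2=N^{-\phi+o(1)}$, where
\[
\phi=1-\vartheta+\frac z2-\vartheta\log\frac z\vartheta>0,\qquad z=\min\{2\vartheta,\ \vartheta e^{2/\vartheta-1},\ 2/\nu\},
\]
with $2/0=\infty$. In particular, for $\nu\le\frac12\log(2e)$,
\[
\phi=\begin{cases}1-\vartheta\log2,&0<\vartheta\le2/\log(2e),\\
\frac\vartheta2e^{2/\vartheta-1}-1,&2/\log(2e)\le\vartheta<2.\end{cases}
\]
\end{theorem}

The unclipped variance in the first term of \eqref{old}, even with the curvature $\kappa_{\mathcal L}=a$, gives at best the exponent $1-\vartheta\log2$. That exponent ceases to be sharp by $\vartheta=2/\log(2e)\approx1.18$ and becomes negative beyond $1/\log2\approx1.44$. The true exponent is positive for all $\vartheta<2$ and tends to zero as $\vartheta\uparrow2$.

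\section{Discussion}

For regular symmetric errors, the worst-case error of the Extreme Lasso is given by the sandwich variance of a clipped score. Although the score $\psi$ is unbounded, errors beyond $\tau_*$ affect the order of the error only as if they had size $\tau_*$. A restricted eigenvalue condition on the design supplies all the curvature that is needed.

The results have several limits. The lower bound uses a specially built, partly Gaussian design, and a particular design may allow a smaller error. The matching of the bounds requires symmetry and Definition~\ref{def:reg}. We do not determine the rate for Gaussian errors with $\gamma\ge(2-o(1))\log N$, or for Subbotin errors whose shape grows with $n$. As in \cite{CWA}, the prescribed $\lambda$ depends on the error law, and here it also depends on $s$. Attaining \eqref{new} with a data-driven penalty remains open.

\appendix
\section{Proofs for Section 3}

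We use the following published results. The $\varsigma_i$ are independent Rademacher signs, independent of everything else.

\begin{itemize}
\item[(F1)] \cite[Lemma 2.3.7]{VW}. Let $Z_i(h)$ be independent processes and $S(h)=\sum_i\{Z_i(h)-\E Z_i(h)\}$. If $\PP(|S(h)|<z/2)\ge1/2$ for each $h$, then $\PP(\sup_h|S(h)|>z)\le4\PP(\sup_h|\sum_i\varsigma_iZ_i(h)|>z/4)$.

\item[(F2)] \cite[Theorem 4.12]{LT}. If the $\varphi_i$ are $1$-Lipschitz and vanish at zero, $\Phi$ is convex and increasing, and $T\subset\R^n$ is bounded, then $\E\Phi(\frac12\sup_{t\in T}|\sum_i\varsigma_i\varphi_i(t_i)|)\le\E\Phi(\sup_{t\in T}|\sum_i\varsigma_it_i|)$.

\item[(F3)] \cite[Theorems 9.1.1 and 11.1.5]{Ver}. Let $G$ be a standard Gaussian matrix with $m$ rows, and let $\Upsilon(T)=\E\sup_{x\in T}|\langle g,x\rangle|$ for a standard Gaussian vector $g$. Then $\E\sup_{x\in T}|\|Gx\|_2-\sqrt m\|x\|_2|\le C\Upsilon(T)$. If $F$ is positively homogeneous and subadditive with $F\le L\|\cdot\|_2$, then $\E\sup_{x\in T}|F(Gx)-\E F(Gx)|\le CL\Upsilon(T)$.

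\item[(F4)] \cite[Theorem II.13]{DS}. For $n\ge m$, the least singular value of an $n\times m$ standard Gaussian matrix is at least $\sqrt n-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$.

\item[(F5)] \cite[Theorem 3.1]{KC}. If the $Z_i$ are i.i.d., centered and sub-Weibull of order $\alpha\le1$, then $\PP\{|\sum_{i\le n}Z_i|>K(\sqrt{nt}+t^{1/\alpha})\}\le2e^{-t}$, with $K$ depending only on $\alpha$ and the sub-Weibull norm.
\end{itemize}

\subsection{Lemma \ref{lem:min}}

Put $d=\epsilon-\bar\epsilon-t$ and $D=\rho(\bar\epsilon+d)-\rho(\bar\epsilon)-\psi(\bar\epsilon)d\ge0$. Writing $B=B(\epsilon)$, we have the identity
\begin{equation}\label{id}
\rho(\epsilon-t)-\rho(\epsilon)=-\psi(\bar\epsilon)t+\tfrac12D+\tfrac12(D+B)-\tfrac32B.
\end{equation}
If $\epsilon t<0$, then $d$ has the sign of $\bar\epsilon$ and $|d|\ge|t|$. Since $\psi'\ge w(\epsilon)$ between $\bar\epsilon$ and $\bar\epsilon+d$, we get $D\ge\frac12w(\epsilon)t^2$ in this case. In the same way, $B\ge\frac12\psi'(b)(\epsilon-\bar\epsilon)^2$ always holds.

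Among intervals of a given length, the integral of $\psi'$ is smallest on the one centered at zero. Hence $|\psi(x)-\psi(y)|\ge2^{2-\gamma}|x-y|^{\gamma-1}$, and integration gives $D\ge2^{2-\gamma}|d|^\gamma/\gamma$. Also
\[
(9/2)^{\gamma-2}\ge e^{(\gamma-2)/2}e^{\gamma-2}\ge\gamma(\gamma-1)/2 .
\]
So $|d|\ge9b$ implies $D\ge\frac12\psi'(b)d^2$. If $|t|>18b$, then $|d|\ge|t|/2$ or $|\epsilon-\bar\epsilon|\ge|t|/2$, and either way $D+B\ge\frac18\psi'(b)t^2$. Substituting the bounds for $D$ and $D+B$ in \eqref{id} proves the lemma. \hfill$\square$

\subsection{Lemma \ref{lem:conc}}

Let $z=160R\sqrt{nVsL_\delta}$. Given $\X$, and for $\mathcal N(h)\le R$, the variance of $\sum_if(\epsilon_i,\bx_i^Th)$ is at most $V\|\X h\|_2^2\le nVR^2$. By Chebyshev's inequality, (F1) applies conditionally on $\X$. The failure probability is therefore at most $4\PP(Y>z/4)$, where
\[
Y=\sup_{h\in\mathcal H}\Big|\sum_i\varsigma_if(\epsilon_i,\bx_i^Th)\Big|,\qquad
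\mathcal H=\{h:\|h\|_2\le R,\ \|h\|_1\le4\sqrt sR\}.
\]

Now condition on errors with $\sum_i\Gamma(\epsilon_i)^2\le nV$. Put $Z_j=\sum_i\varsigma_i\Gamma(\epsilon_i)x_{ij}$. Admissibility gives $\E e^{tZ_j}\le e^{t^2nV}$, and hence $\E\exp\{Z_j^2/(8nV)\}\le\sqrt2$. Let $Q$ be the mean of the $s$ largest $Z_j^2$. By Jensen's inequality,
\[
\E\exp\{Q/(8nV)\}\le\frac1s\sum_{j=1}^p\E\exp\{Z_j^2/(8nV)\}\le\sqrt2\,p/s.
\]
Separating the $s$ largest $|Z_j|$ from the rest, each of which is at most $\sqrt Q$, gives $\sup_{\mathcal H}|\langle Z,h\rangle|\le5R\sqrt{sQ}$.

Apply (F2), given $\X$, with $\varphi_i(u)=f(\epsilon_i,u/\Gamma(\epsilon_i))$ and $\Phi(x)=\exp\{x^2/(200R^2snV)\}$. Terms with $\Gamma(\epsilon_i)=0$ vanish. Averaging over $\X$ gives $\E\Phi(Y/2)\le\sqrt2p/s$. Since $\Phi(z/8)=e^{2L_\delta}$, the conditional probability of $Y>z/4$ is at most $\sqrt2(p/s)e^{-2L_\delta}\le\delta/4$. Thus $4\PP(Y>z/4)\le\delta+4\pi_V$. \hfill$\square$

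\subsection{Theorem \ref{thm:up}}

Because $\E\psi(\bar\epsilon)=0$ and $a_b\le\psi'(b)$, every real $t$ satisfies
\[
\E f(\epsilon,t)+\tfrac1{16}\psi'(b)t^2\ind\{|t|>18b\}\ge a_bt^2/16.
\]
Work on the event where the bound of Lemma~\ref{lem:conc} holds at radius $R$, $n^{-1}\sum_iB(\epsilon_i)\le\bar B$, and $\RE(\kappa)$ holds. Let $F(h)$ be the penalized objective at $\beta^*+h$ minus its value at $\beta^*$. Sparsity gives $\|\beta^*+h\|_1-\|\beta^*\|_1\ge\|h\|_1-2\sqrt s\|h\|_2$. For $\mathcal N(h)=R$, the two lemmas yield
\begin{align*}
F(h)&\ge\frac{a_b}{16n}\|\X h\|_2^2-\lambda\sqrt sR-\frac32\bar B+\lambda(\|h\|_1-2\sqrt sR)\\
&>\frac{a_b}{16n}\|\X h\|_2^2+\lambda\|h\|_1-4\lambda\sqrt sR,
\end{align*}
where we used $\lambda\sqrt sR>2\bar B$.

If $\|h\|_1=4\sqrt sR$, then $F(h)>0$. Otherwise, either $\|\X h\|_2=\kappa\sqrt nR$, or $\|h\|_2=R$ and $h$ lies in the cone of $\RE(\kappa)$. In both cases the first term is at least $a_b\kappa^2R^2/16\ge4\lambda\sqrt sR$, so again $F(h)>0$. As $F$ is convex and $F(0)=0$, it is positive whenever $\mathcal N(h)\ge R$. Every minimizer therefore has $\mathcal N(h)<R$. \hfill$\square$

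\subsection{Theorem \ref{thm:low}}

The design has three groups of rows. The first turns a large $\lambda$ into bias. The second has rank of order $k$ and turns a small $\lambda$ into noise. The third completes the restricted eigenvalue condition.

\paragraph{Step 1: the design.}
Let $p'=p-s$, $\mu=1/16$, $m=\lceil C_1k\rceil$ and $J=C_2s$. The integers $C_1,C_2,C_0$ are chosen large, in this order. For $x\in\R^{p'}$, let $\tp(x)$ be the mean of its $J$ largest coordinates. We claim that there are a fixed matrix $W\in\R^{m\times p'}$ and a number $\omega\ge c/\sqrt s$ such that
\begin{align}
\big|\|Wz\|_2-\|z\|_2\big|&\le\tfrac1{64}\max\{\|z\|_2,\|z\|_1/\sqrt s\}&&(z\in\R^{p'}),\label{W1}\\
\big|\tp(W^T\chi)-\omega\|\chi\|_2\big|&\le\tfrac\mu2\,\omega\|\chi\|_2&&(\chi\in\R^m).\label{W2}
\end{align}

Take $\sqrt mW$ standard Gaussian. The set $T=\{\|z\|_2\le1,\ \|z\|_1\le\sqrt s\}$ has $\Upsilon(T)\le C\sqrt k$, by the order statistic calculation in the proof of Lemma~\ref{lem:conc}. By (F3), Markov's inequality and homogeneity, \eqref{W1} holds with probability at least $3/4$ if $C_1$ is large.

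Put $\omega=\E\tp(g)/\sqrt m$, with $g$ standard Gaussian in $\R^{p'}$. Taking the maximum in each of $J$ disjoint groups of coordinates gives $\E\tp(g)\ge c\sqrt{\log\lfloor p'/J\rfloor}$. If $C_0$ is large in terms of $C_2$, then $\lfloor p'/J\rfloor\ge\sqrt{ep/s}$, so $\omega\ge c/\sqrt{C_1s}$. The function $\tp$ is positively homogeneous, subadditive and at most $\|\cdot\|_2/\sqrt J$. By (F3) on the unit sphere of $\R^m$, with probability at least $3/4$ the left side of \eqref{W2} is at most $C\|\chi\|_2/\sqrt J$ for all $\chi$. This gives \eqref{W2} if $C_2$ is large. Fix a realization $W$ with both properties.

Write $h=(h_S,z)\in\R^s\times\R^{p'}$, and put
\[
\theta_0=(\one^Th_S+\mu\one^Tz)/\sqrt s,\qquad P=I_s-\one\one^T/s.
\]
Take disjoint row sets $I_0,I_1,I_2$, each of size $n'=\lfloor n/3\rfloor\ge n/4$. Define the design by
\[
\X_{I_0}h=\theta_0\one,\qquad \X_{I_1}h=GWz,\qquad \X_{I_2}h=G'Ph_S,
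\]
where $G\in\R^{n'\times m}$ and $G'\in\R^{n'\times s}$ are independent standard Gaussian matrices. Any remaining rows are zero. By \eqref{W1}, the columns of $W$ have squared norm at most $2$, so the design is admissible.

By (F4), with probability at least $1-2e^{-n'/32}$, both $G$ and $G'$ have least singular value at least $\sqrt{n'}/2$. Then $\|\X h\|_2\ge c\sqrt n(|\theta_0|+\|Wz\|_2+\|Ph_S\|_2)$. If $\|h\|_1\le4\sqrt s\|h\|_2$, then \eqref{W1} gives
\[
\|h\|_2\le\|Ph_S\|_2+|\theta_0|+\frac{\mu\|z\|_1}{\sqrt s}+\|z\|_2
\le\|Ph_S\|_2+|\theta_0|+\|Wz\|_2+\Big(\frac14+\frac1{16}\Big)\|h\|_2.
\]
So $\RE(\kappa_0)$ holds on this event for a universal $\kappa_0$. We let the first $s$ coordinates of $\beta^*$ equal $\bar r$, and the others zero.

\paragraph{Step 2: an event for the errors.}
Consider the conditions
\begin{align}
\sum_{I_0}\psi(\epsilon_i)&\le0,&\sum_{I_0}\psi'(\epsilon_i)&\le4n'a,\label{E0}\\
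\sum_{I_1}(|\epsilon_i|\wedge\tau_*)^{2\gamma-2}&\ge n'v/2,&\sum_{I_1}\psi'(\epsilon_i)&\le40n'a.\label{E1}
\end{align}
By symmetry and Markov's inequality, \eqref{E0} has probability at least $1/4$. Since $\PP(|\epsilon|\ge\tau_*)\ge1/n$, we have $\tau_*^{2\gamma-2}\le nv$. The first sum in \eqref{E1} thus has mean $n'v$ and variance at most $n'nv^2\le4(n'v)^2$. The Paley--Zygmund and Markov inequalities show that \eqref{E1} has probability at least $1/20-1/40$. By independence, both hold with probability at least $1/160$. We condition on such errors.

For real $x$ and $t\ge0$ we will use
\begin{equation}\label{smooth}
\psi'(|x|+t)\le\psi'(|x|\vee\sigma_*)\,e^{\gamma t/\sigma_*},\qquad \psi'(|x|\vee\sigma_*)\le\psi'(x)+a.
\end{equation}
The second inequality holds because $\sigma_*\le\sigma$.

\paragraph{Step 3: a test point.}
Let $\varrho=c_1\bar r$, where $c_1\in(0,1)$ is a small universal constant. The constants $C$ in this step do not depend on $c_1$. We construct $H>0$ with $na\varrho\le6c_1H$ and, with probability at least $1/2$ over $G$, a vector $z^\circ$ such that
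\begin{equation}\label{test}
\|z^\circ\|_1\le C\sqrt s\varrho,\qquad \langle\xi,Wz^\circ\rangle\ge H\varrho/2,\qquad \|\xi\|_2\le14H,
\end{equation}
where $\xi=G^T\psi(\epsilon_{I_1}-GWz^\circ)$ and $\psi$ acts coordinatewise. The construction does not involve $\lambda$.

For $0\le\eta\le\eta_0:=1/\psi'(\tau_0)=k/(na)$ and $i\in I_1$, let $\epsilon_i'$ solve
\[
\epsilon_i'+\eta\psi(\epsilon_i')=\epsilon_i,
\]
and put $u_i=\psi(\epsilon_i')$. Then $|\epsilon_i'|\le|\epsilon_i|$. If $0\le\epsilon_i\le\tau_*$, then $\psi(\epsilon_i)-u_i\le\psi'(\tau_0)\eta u_i\le u_i$. The map from $\epsilon_i$ to $u_i$ is odd and increasing, so $|u_i|\ge\frac12\psi(|\epsilon_i|\wedge\tau_*)$ in all cases. By \eqref{E1},
\[
\|u\|_2^2\ge n'v/8\ge nv/32 .
\]
The continuous function $\eta\mapsto\eta\|u\|_2$ vanishes at zero and is at least $r\sqrt{k/32}$ at $\eta_0$. For small $c_1$ we can therefore fix $\eta$ with $\eta\|u\|_2=\varrho\sqrt m$. Put $H=\sqrt m\|u\|_2$. Then $\eta\|u\|_2^2=H\varrho$. Also $H\ge nar/\sqrt{32}$, which gives $na\varrho\le6c_1H$.

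Write $G=\bar u\zeta^T+G^\perp$, where $\bar u=u/\|u\|_2$ and $\zeta=G^T\bar u$. The vector $\zeta$ is standard Gaussian and independent of $G^\perp$. With probability at least $0.9$ we have $\sqrt m/2\le\|\zeta\|_2\le2\sqrt m$, and we condition on such a $\zeta$. Let $\bar z$ put weight $1/J$ on each of the $J$ largest coordinates of $W^T\zeta$. By \eqref{W2} and \eqref{W1},
\[
\langle\zeta,W\bar z\rangle\ge c\sqrt{m/s},\qquad \|W\bar z\|_2\le2/\sqrt s .
\]
Let $z^\circ$ be the positive multiple of $\bar z$ for which $\theta^\circ=Wz^\circ$ satisfies $\langle\zeta,\theta^\circ\rangle=\varrho\sqrt m$. Then $\|z^\circ\|_1\le C\sqrt s\varrho$ and $\varrho/2\le\|\theta^\circ\|_2\le C\varrho$.

We now have $G\theta^\circ=\eta u+g$, where $g=G^\perp\theta^\circ$ is a centered Gaussian vector orthogonal to $u$, with coordinate variances at most $C\varrho^2$. The residual at the test point is $\epsilon'-g$. Put $U=\psi(\epsilon'-g)$ and $\Delta=U-u$. By \eqref{smooth},
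\[
|\Delta_i|\le|g_i|\,\psi'(|\epsilon_i'|\vee\sigma_*)\,e^{\gamma|g_i|/\sigma_*}.
\]
Since $\gamma\varrho/\sigma_*\le c_1\le1$, we have $\E[g_i^2e^{2\gamma|g_i|/\sigma_*}]\le C\varrho^2$. Moreover $\psi'(x)\le(\gamma/\sigma_*)\psi(x)$ for $x\ge\sigma_*$, and $\sigma_*^{2\gamma-2}\le v$ by Jensen's inequality. Together with \eqref{E1}, these give
\begin{align*}
\E|\langle\Delta,g\rangle|&\le C\varrho^2na\le Cc_1H\varrho,\\
\E\|\Delta\|_2^2&\le C(\gamma\varrho/\sigma_*)^2\big(\|u\|_2^2+n'\sigma_*^{2\gamma-2}\big)\le Cc_1^2\|u\|_2^2.
\end{align*}
Fix $c_1$ so small that, with probability at least $0.9$, both $|\langle\Delta,g\rangle|\le H\varrho/4$ and $\|\Delta\|_2\le\|u\|_2/4$. On this event,
\[
\langle\xi,\theta^\circ\rangle=\langle u+\Delta,\eta u+g\rangle=H\varrho+\eta\langle\Delta,u\rangle+\langle\Delta,g\rangle\in[H\varrho/2,\ 3H\varrho/2].
\]
In particular, the component of $\xi$ along $\theta^\circ$ has length at most $3H$.

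Let $\Pi$ be the projection onto the orthogonal complement of $\theta^\circ$. Then
\[
\Pi\xi=\langle\bar u,U\rangle\Pi\zeta+(G^\perp\Pi)^TU .
\]
The first term has norm at most $4H$ on the event above. Given $\zeta$, the matrix $G^\perp\Pi$ is independent of $g$, and hence of $U$. So the second term has conditional mean square at most $m\|U\|_2^2$. Outside a further event of probability $0.1$, its norm is at most $\sqrt{10m}\|U\|_2\le7H$. This proves \eqref{test} with probability at least $0.7$.

\paragraph{Step 4: the structure of an accurate solution.}
The events of Steps 1--3 hold together with probability at least $1/320-2e^{-n'/32}\ge1/640$, if $C_0$ is large. The rest of the proof is deterministic. Take any $\lambda>0$ and any minimizer, and put $\Lambda=n\lambda$ and $h=\hat\beta_\lambda-\beta^*=(h_S,z)$. We may assume $\|h\|_2\le c_2\bar r$ for a small universal $c_2<1$, since otherwise the claim holds.

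The first $s$ coordinates of $\hat\beta_\lambda$ are then positive. In the coordinates $(\theta_0,z,Ph_S)$, and up to a constant, $n$ times the objective agrees near $h$ with the sum of
\[
F_0(\theta_0)=\sum_{I_0}\rho(\epsilon_i-\theta_0)+\Lambda\sqrt s\,\theta_0,\qquad
F_1(z)=\sum_{I_1}\rho\big(\epsilon_i-(GWz)_i\big)+\Lambda(\|z\|_1-\mu\one^Tz),
\]
and a function of $Ph_S$. Both $F_0$ and $F_1$ are convex, so $\theta_0$ and $z$ minimize them globally. In particular
\[
\sum_{I_0}\psi(\epsilon_i-\theta_0)=\Lambda\sqrt s>0,
\]
and \eqref{E0} forces $\theta_0<0$.

The optimality condition for $F_1$ provides $\chi\in\R^m$ with $W^T\chi\in\partial\|z\|_1-\mu\one$. Thus $\tp(W^T\chi)\le1-\mu$. Applying \eqref{W2} to $\chi$ and $-\chi$ gives
\[
\tp(-W^T\chi)\le\frac{1+\mu/2}{1-\mu/2}(1-\mu)<1+\mu.
\]
Each $j$ with $z_j<0$ has $(-W^T\chi)_j=1+\mu$. So $z$ has fewer than $J$ negative coordinates, and $\one^Tz\ge\|z\|_1-2\sqrt J\|h\|_2$. It follows that
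\[
\|h\|_2\ge-\frac{\one^Th_S}{\sqrt s}=|\theta_0|+\frac{\mu\one^Tz}{\sqrt s}\ge|\theta_0|+\frac{\mu\|z\|_1}{\sqrt s}-2\mu\sqrt{C_2}\|h\|_2.
\]
With \eqref{W1}, this yields
\begin{equation}\label{cone}
|\theta_0|+\|Wz\|_2\le C\|h\|_2.
\end{equation}
For small $c_2$ we therefore have $|\theta_0|\le\sigma_*/\gamma$. By \eqref{E0} and \eqref{smooth},
\begin{equation}\label{lam}
\Lambda\sqrt s\le\sum_{I_0}\{\psi(\epsilon_i+|\theta_0|)-\psi(\epsilon_i)\}\le5e\,n'a|\theta_0|\le Cna\|h\|_2.
\end{equation}

\paragraph{Step 5: comparison with the test point.}
We have $F_1(z)\le F_1(z^\circ)$. The penalty in $F_1$ is nonnegative at $z$ and at most $\Lambda\|z^\circ\|_1$ at $z^\circ$. The loss in $F_1$ is a convex function of $Wz$ whose gradient at $\theta^\circ$ is $-\xi$. Hence
\[
\langle\xi,\theta^\circ\rangle\le\langle\xi,Wz\rangle+\Lambda\|z^\circ\|_1.
\]
Substituting \eqref{test}, \eqref{cone} and \eqref{lam}, and using $na\varrho\le6H$, we obtain
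\[
H\varrho/2\le CH\|h\|_2+Cna\varrho\|h\|_2\le CH\|h\|_2.
\]
So $\|h\|_2\ge c\bar r$. The event on which this holds does not depend on $\lambda$. \hfill$\square$

\subsection{Theorem \ref{thm:main}}

For part (i), put $\delta'=\delta/6$ and take $b$ from Definition~\ref{def:reg}(ii). Symmetry gives $\E\psi(\bar\epsilon)=0$ and $a_b\ge a/(2A)$. We choose $\tau$ and $\bar B$ in two cases.

If $\tau_*=\tau_0$, take $\tau=\tau_*$. Integrating the tail bound in Definition~\ref{def:reg}(i) gives
\[
\E B(\epsilon)\le\frac1\gamma\E[|\epsilon|^\gamma\ind\{|\epsilon|>\tau\}]
\le\frac{1+A^2}\gamma\,\tau^\gamma\,\PP(|\epsilon|>\tau)
\le\frac{(1+A^2)v}{\gamma\tau_0^{\gamma-2}}\le(1+A^2)ar^2.
\]
With $\bar B=(1+A^2)ar^2/\delta'$, Markov's inequality gives $\pi_B\le\delta'$.

If $\tau_*=M<\tau_0$, take $\tau=(A/\delta')^{1/\gamma}M$ and $\bar B=0$. The same tail bound gives $\pi_B\le n\PP(|\epsilon|>\tau)\le\delta'$.

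In both cases $\E\psi(\bar\epsilon)^2\le(A/\delta')^2v$, so $\E\Gamma(\epsilon)^2\le\{2(A/\delta')^2+162A\}v$. Let $V$ be this bound divided by $\delta'$, so that $\pi_V\le\delta'$. Since $L_{\delta'}\le\log(e/\delta')\log(ep/s)$, Theorem~\ref{thm:up} applies at level $\delta'$ to the stated $\lambda$ for a suitable $K=K(A,\delta)$. As $\lambda\sqrt s=Kar$, it gives
\[
R\le\frac{128AK}{\kappa^2}\,r+\frac{2(1+A^2)}{K\delta'}\,r,
\]
with failure probability at most $6\delta'=\delta$.

For part (ii), Definition~\ref{def:reg}(iii) gives $v\le\tau_0^{\gamma-2}\E|\epsilon|^\gamma\le AN\sigma^{2\gamma-2}$, so $r\le\sqrt A\sigma/(\gamma-1)$. Definition~\ref{def:reg}(ii) gives $\sigma_*^{\gamma-2}\ge\sigma^{\gamma-2}/A$, so $\sigma_*\ge\sigma/A$ because $\gamma\ge3$. Hence $\bar r\ge\frac23A^{-3/2}r$, and Theorem~\ref{thm:low} applies. \hfill$\square$

\subsection{Theorem \ref{thm:fixed}}

For part (i), apply Theorem~\ref{thm:up} with $\tau=\infty$, $b=1$, $\bar B=0$ and $V=2\E\Gamma(\epsilon)^2$. The error takes both signs with positive probability, so $a_b>0$. Also $\pi_B=0$, and $\pi_n:=4\pi_V\to0$ by the law of large numbers. If $\epsilon$ is sub-Gaussian, then $\Gamma(\epsilon)^2$ is sub-Weibull of order $1/(\gamma-1)$. Applying (F5) with $t=cn^{1/(\gamma-1)}$ gives the stated bound on $\pi_n$.

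For part (ii), the law is unbounded and $n\ge N$, so $\tau_*\to\infty$. By monotone convergence, $v\to\infty$ and $\sigma_*\to\sigma$. Therefore $\bar r\sqrt N=\min\{\sqrt v/a,\ \sqrt N\sigma_*/\gamma\}\to\infty$. \hfill$\square$

\subsection{Theorem \ref{thm:poly}}

Here constants depend on $\gamma$ and the law. For $\alpha>\gamma-2$ and large $N$ we have $\tau_*\ge1$ and
\[
\sigma\asymp\sigma_*\asymp a\asymp1,\qquad \tau_*\asymp\min\{N^{1/(\gamma-2)},n^{1/\alpha}\}.
\]
If $\alpha>\gamma$, the three conditions of Definition~\ref{def:reg} hold with $b=1$ and a large $A$ satisfying $(1+1/A)\gamma\le\alpha$. For condition (ii), note that $v\ge\E(|\epsilon|\wedge1)^{2\gamma-2}>0$.

The quantity
\[
v=(2\gamma-2)\int_0^{\tau_*}x^{2\gamma-3}\,\PP(|\epsilon|>x)\,dx
\]
has order $1$, $\log\tau_*$ or $\tau_*^{2\gamma-2-\alpha}$, according as $\alpha$ is above, equal to or below $2\gamma-2$. Also $\log\tau_*\asymp\log N$. Substituting in $r^2\asymp v/N$ gives the three rates. Under the last hypotheses of the theorem, $\tau_*\asymp N^{1/(\gamma-2)}$ and $r^2\asymp N^{(\gamma-\alpha)/(\gamma-2)}\ge1$, so $\bar r$ is bounded below. \hfill$\square$

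\subsection{Theorem \ref{thm:gauss}}

Put $q=\gamma-2\ge1$. Stirling's bounds give $(q/e)^{q/2}\le\E|\epsilon|^q\le\sqrt2(q/e)^{q/2}$. Since $e^{x-1}\ge x$,
\[
\tau_0^2\ge q\exp\{2q^{-1}\log N-1\}\ge2\log N.
\]
Also $M^2\sim2\log n$ and $n\ge N$. Fix $\eta\in(0,1]$ with $(1+\eta)\vartheta_0<2$. For large $N$ we then have $\tau_*^2\ge(1+\eta)\gamma$. We check the three conditions of Definition~\ref{def:reg}.

The function $e^{x^2/2}\PP(|\epsilon|>x)$ is decreasing. So for $x\ge1$,
\[
\frac{\PP(|\epsilon|>x\tau_*)}{\PP(|\epsilon|>\tau_*)}\le e^{-\tau_*^2(x^2-1)/2}\le x^{-\tau_*^2}\le x^{-(1+\eta)\gamma}.
\]
This is condition (i). Condition (iii) follows from $\E|\epsilon|^\gamma=(\gamma-1)\sigma^{\gamma-2}\le2e\sigma^\gamma$.

For condition (ii), take $b=\sqrt\gamma$. The function $q\log x-x^2/2$ is stationary at $\sqrt q$, and its second derivative is at least $-5$ on $[\sqrt q-\frac12,\sqrt q]$. Integrating over this interval gives $\E(|\epsilon|\wedge b)^q\ge c(q/e)^{q/2}$, and so $\E w(\epsilon)\ge ca$. Next,
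\[
b^2\,\E w(\epsilon)^2\le b^2\psi'(b)\,a\le C\gamma^{\gamma+1}e^{-\gamma/2}.
\]
For $x^2=(1+\eta)\gamma$ we have $v\ge x^{2\gamma-2}\PP(|\epsilon|>x)\ge cx^{2\gamma-3}e^{-x^2/2}$. Therefore
\[
b^2\,\E w(\epsilon)^2/v\le C\gamma^{5/2}\exp\big[-\gamma\{\log(1+\eta)-\eta/2\}\big].
\]
The right side is bounded uniformly in $\gamma$, because $\log(1+\eta)>\eta/2$. This proves regularity.

For the exponent, note that $\tau_0^2/\log N\to\vartheta e^{2/\vartheta-1}$ and $M^2/\log N\to2/\nu$. Thus $x_0=\min\{\tau_*,\sqrt{2\gamma-3}\}$ satisfies $x_0^2/\log N\to z$. The function $x^{2\gamma-3}e^{-x^2/2}$ is maximized over $[0,\tau_*]$ at $x_0$. Using $\PP(|\epsilon|>x)\le e^{-x^2/2}$ in the tail integral for $v$, we get
\[
c\,x_0^{2\gamma-3}e^{-x_0^2/2}\le v\le2\gamma\tau_*\,x_0^{2\gamma-3}e^{-x_0^2/2}.
\]
Since $2\log a=\gamma\log(\gamma/e)+O(\log\gamma)$, it follows that
\[
\log r^2=-\log N+\gamma\log(ex_0^2/\gamma)-x_0^2/2+O(\log\log N)=-(\phi+o(1))\log N.
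\]

We have $2\vartheta\le\vartheta e^{2/\vartheta-1}$ exactly when $\vartheta\le2/\log(2e)$. The smaller of these two numbers never exceeds $4/\log(2e)$ on $(0,2)$, so the term $2/\nu$ is inactive when $\nu\le\frac12\log(2e)$. Substitution gives the two displayed branches. The first is positive because $2/\log(2e)<1/\log2$, and the second because $e^{x-1}>x$ for $x>1$. Finally, $\phi$ is decreasing in $z$ on $(0,2\vartheta]$, so the term $2/\nu$ can only increase it. \hfill$\square$

\end{document}
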